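\documentclass[12pt,a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Def}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\E}{{\sf E}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Efficient Teamwork by a Single Bet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof that Cs\'oka's second-price mechanism for multi-agent projects implements the efficient outcome in quasi-dominant equilibrium. The known arguments use the continuation values of the project to construct transfers that insure the principal against every sequence of reports. We replace this construction by a dichotomy. An adversary who reports with the correct probabilities cannot keep the principal below the optimum, and one who does not loses an arbitrary amount on a single bet. We keep the assumptions of the original paper: the planner knows the principal's capabilities, expectations are finite, optima are attained, and the minimax equality holds. The agents' chance events are taken to form a finite or infinite sequence. For finite projects, the minimax step needs only von Neumann's theorem.
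\end{abstract}

\section{Introduction}

A principal wants to hire a team for a project. Each candidate has a working process with hidden decisions, hidden chance events and hidden costs, and the processes affect each other. She would like to select the right agents, learn their progress as they work, and have them follow her instructions.

Cs\'oka \cite{Cs} solves this problem by an auction of contracts. Every agent proposes a contract, the principal maximizes her worst-case utility, and every agent receives the marginal contribution of his proposal as a bonus. A truthful contract asks for the agent's costs and lets the principal bet on his reports at fair odds. The main theorem \cite[Theorem~1]{Cs} says that truthfulness is efficient and is an equilibrium in a strong sense.

The substance of the theorem is that truthful contracts let the principal secure the entire optimal expected surplus, even if an adversary writes all the reports. This has been proved by finding the right bet at every chance event. We show that these bets need not be found. By the minimax equality, the adversary may be made to choose his strategy first. If he reports with the true probabilities, then he is just playing the role of nature. If he does not, then some bet is favorable to the principal, and she can make it as large as she likes.

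Sections~\ref{sec:model} and~\ref{sec:mech} contain the definitions and the technical assumptions. The whole proof is in Section~\ref{sec:results}, and it uses no result of \cite{Cs}.

\section{Example}

One agent can do a task at cost $4$. He succeeds with probability $1/2$, and success is worth $10$ to the principal, so the optimal expected surplus is $1$. His truthful contract lets the principal choose any $y\in\mathbb R$. She pays $4+y$ after a success and $4-y$ after a failure.

Suppose that an adversary takes the agent's place and produces a success with probability $q$. The expected utility of the principal is
\[
10q-4+y(1-2q).
\]
If $q=1/2$, she gets $1$ without betting. If $q\ne1/2$, she can get any amount. So no adversary can hold her below $1$, and by the minimax equality she can secure $1$.

Here it is easy to find the bet that does this, namely $y=5$. In a large project, the corresponding bets depend on everything that may happen later to any of the agents. The argument above, however, stays the same.

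\section{Related literature and results}

The theorem combines an auction with the execution of a project.

\medskip\noindent
\textbf{The auction.} The bonuses are those of Vickrey, Clarke and Groves \cite{Vi,Cl,Gr}. Our guaranteed utility levels are the ones chosen in \cite[Section~9.1]{Cs}, and we only shorten their verification. Lemma~\ref{lem:agent} and its short proof are also from \cite{Cs}.

\medskip\noindent
\textbf{The execution.} In \cite[Section~7.1]{Cs}, every subgame is assigned its optimal value, and the bet on a chance event is the change it causes in this value. One then checks that these bets are fair, that the current value minus the accumulated bets is invariant, and that the terms from the principal's own chance events vanish in expectation. Related transfers appear in the dynamic mechanisms of Athey and Segal \cite{AS} and of Bergemann and V\"alim\"aki \cite{BV}.

For a finite model with known initial types, there is a short martingale form of the argument, with one continuation value for each agent \cite[Theorem~5.3]{Cs21}; see also \cite{CLRT}. The recent account \cite[Section~5.2]{Cs26} derives the principal's guarantee from that construction.

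\medskip\noindent
\textbf{Our proof.} We use no subgames, continuation values, recursion or invariant, and the principal's own chance events need no separate calculation. In exchange, the proof does not tell the principal which bets to make. It also leans on two standing assumptions of \cite{Cs} more than the construction does: the minimax equality, and the finiteness of expected valuations against every adversary. Appendix~\ref{app:finite} shows that for finite projects, the minimax theorem for matrices is enough.

The ingredients are classical. That wrong odds can be exploited by a bet is the idea behind de Finetti's treatment of probability \cite{dF}. Letting the adversary commit first is the idea of Hart's proof that calibrated forecasts exist \cite{Ha}. Rahman \cite{Ra} uses duality to pass from detectable deviations to incentive payments, and Frongillo \cite{Fr} studies minimax duality for betting games in general. Our contribution is to apply this reasoning to Cs\'oka's theorem.

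\section{Definitions, the model and the goals}\label{sec:model}

\subsection{The model}

The players are the \textbf{principal} $0$ and the \textbf{agents} $1,\dots,n$, and $N=\{0,\dots,n\}$. A non-strategic \textbf{planner} enforces the mechanism. The work takes place over an ordered set of time points.

Each player $i$ has a \textbf{capability tree} $\theta_i$, which is a process of the following kind. At a time point, nature may make a move in the tree, called a \textbf{chance event}, and then the player chooses an action. The history of the tree determines the distribution of nature's move and the set of feasible actions. The tree also emits a \textbf{consequence} determined by its history, and receives the union of the consequences emitted by the other trees. A complete history $\xi_i$ is an \textbf{execution}, and it has a \textbf{valuation} $v_i(\xi_i)\in\mathbb R$. The sets of time points, actions and outcomes may be infinite.

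Every agent has a do-nothing strategy, which emits nothing and has valuation $0$. A tree is \textbf{empty} if all its executions emit nothing and have valuation $0$.

Each player observes his own tree and its execution. Consequences and messages are contractible, and the principal observes them. The players may have any further information, called beliefs, subject to one condition: each chance event has its prescribed distribution conditionally on the past and on everything the other players know at that time point. A game $G$ specifies the trees and the information. There is no prior on $G$, and our statements hold for each $G$.

The utility $u_i$ is the valuation $v_i(\xi_i)$ plus the payment received by $i$. The payments sum to $0$.

A \textbf{plan} is a strategy of a single controller who observes and runs all the trees. Let $W=W(\theta)$ be the largest expected total valuation of a plan. A controller can imitate any strategy profile $s$, so
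\begin{equation}\label{eq:upper}
\sum_{j\in N}\E\,u_j(s)\le W.
\end{equation}

\subsection{The goals}

A profile $s^*$ is \textbf{efficient} if it gives equality in \eqref{eq:upper}. A mechanism is \textbf{individually rational} if each agent can secure a nonnegative utility. It \textbf{avoids free-riding} if an agent with an empty tree has expected utility $0$ under $s^*$.

The game starts with simultaneous first actions $a=(a_j)_{j\in N}$. The equilibrium concept is that of \cite[Section~8]{Cs}.

\begin{Def}
Let $s^*$ be a profile that does not use beliefs, and in which the first action $a_j^*$ of each player depends only on $\theta_j$. It is a \textbf{quasi-dominant equilibrium} if for every $G$ there are real functions $f_j$ such that
\begin{equation}\label{eq:Q1}
\E\,u_j(s_j^*,s_{-j})\ge f_j(a_{-j})
\end{equation}
for every player $j$ and all strategies $s_{-j}$ with first actions $a_{-j}$, and
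\begin{equation}\label{eq:Q2}
\sum_{j\in N}\E\,u_j(s)\le\sum_{j\in N}f_j(a_{-j})
\end{equation}
for every profile $s$ and every $a$ that differs from $a^*$ in at most one coordinate.
\end{Def}

\section{The mechanism}\label{sec:mech}

\subsection{The second-price mechanism}

The first action of agent $i$ is a \textbf{proposal} $\pi_i$. This is a rule that determines the payment from the principal to $i$ as a function of the consequences and of their messages to each other. The principal has no choice at this stage. She then accepts some of the proposals. The other proposals are void, and their authors must do nothing.

For a list $\pi$ of proposals, the \textbf{principal--devil game} is the following zero-sum game. The principal accepts proposals, sends messages and runs her tree as before. The devil chooses all messages and consequences of the accepted agents, without regard to their trees. Both observe all earlier moves and may randomize. The payoff $U$ of the principal is her valuation minus her payments under the accepted proposals. Put
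\[
V(\pi)=\sup_{s}\,\inf_{d}\ \E\,U(s,d),
\]
where $s$ and $d$ range over the strategies of the principal and of the devil.

In the \textbf{second-price mechanism}, the principal pays according to the accepted proposals. In addition, she pays every agent $i$ the bonus
\[
b_i(\pi)=V(\pi)-V(\pi_{-i}).
\]
The planner can compute this if she knows $\theta_0$. Since the principal is free to reject $i$, we have $b_i(\pi)\ge0$.

\subsection{The truthful strategies}

The \textbf{truthful proposal} $\pi_i^*$ describes $\theta_i$ and keeps track of a \textbf{reported execution} $\hat\xi_i$. In it, the chance outcomes are the agent's reports, the actions are the principal's instructions, and the incoming consequences are the actual ones. Every message is read as some feasible report or instruction. Within a time point, reports precede instructions, and instructions precede actions.

When $\hat\xi_i$ reaches a chance event with distribution $p$, the agent reports an outcome $x$. Simultaneously, the principal sends a \textbf{bet}, which is a real function $w$ on the outcomes with $\int w\,dp=0$. Any other message counts as $w=0$. Chance events of several agents at the same time point are put in a fixed order, and a bet may be given as a function of the reports that come earlier in this order. The payment to the agent is
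\begin{equation}\label{eq:contract}
-v_i(\hat\xi_i)+\sum w(x),
\end{equation}
with one term for each of his reports. This is the formal definition in \cite[Section~7]{Cs}. In the informal examples of \cite{Cs}, the bet comes before the report; Appendix~\ref{app:early} shows that this makes no difference.

The agent also promises to emit the consequences prescribed by $\hat\xi_i$, under a prohibitive penalty \cite[Section~3.3]{Cs}. We make this precise by letting the principal name the \textbf{fine} at the end if the promise was broken.

The \textbf{truthful strategy} $\tau_i$ of an agent is to propose $\pi_i^*$, report the true outcomes and obey the instructions. The truthful strategy $\tau_0$ of the principal is to play a maximin strategy of the principal--devil game for the proposals she receives. None of these strategies uses beliefs.

\subsection{Technical assumptions}

Assumptions (A1)--(A3) are the standing assumptions of \cite[Sections~5.1 and~5.1.1]{Cs}, in the form in which we use them. As in that paper, strategy profiles are assumed to define a distribution of plays, and all functions are taken to be measurable.

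\begin{itemize}
\item[(A1)] Expectations are finite. The valuations are integrable under all mixed strategies, also in the principal--devil game. The principal uses only strategies for which $\sum|w(x)|$ is integrable; a single bounded bet is always allowed.
\item[(A2)] Optimal plans and maximin strategies of the principal exist.
\item[(A3)] The principal--devil games have finite values: $V(\pi)=\inf_d\sup_s\E\,U(s,d)\in\mathbb R$.
\item[(A4)] Along each execution, the chance events of the agents form a finite or infinite sequence in chronological order.
\end{itemize}

Assumption (A4) is not stated in \cite{Cs}. It is how we read the sum in \eqref{eq:contract}, and a divergent sum, which has probability $0$ by (A1), counts as $0$. The Poisson example sketched in \cite[Appendix~D.8]{Cs} needs an integral term in the contract, and we do not treat it.

\section{Results}\label{sec:results}

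\begin{Theorem}[Cs\'oka]\label{thm:main}
Assume \textup{(A1)--(A4)}, and let the planner know $\theta_0$. Under the second-price mechanism, the truthful profile $\tau$ is efficient and is a quasi-dominant equilibrium. The mechanism is individually rational for the agents and avoids free-riding.
\end{Theorem}

We derive the theorem from two statements, which hold under the same assumptions, and prove them afterwards.

\begin{Lemma}\label{lem:agent}
Whatever the others do, a truthful agent has expected utility $0$ apart from his bonus.
\end{Lemma}

\begin{Proposition}\label{prop:value}
In every project, $V(\pi^*)\ge W$.
\end{Proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $b_0(\pi)$ so that $\sum_{j\in N}b_j(\pi)=V(\pi)$. If the submitted proposals are $\pi$, then every truthful player $j$ gets at least $b_j(\pi)$ in expectation. For an agent, this is Lemma~\ref{lem:agent}. For the principal, it holds because the devil can imitate the agents, so $\tau_0$ secures $V(\pi)$ before the bonuses are paid. Hence \eqref{eq:Q1} holds with
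\[
f_0(\pi)=b_0(\pi),\qquad f_i(\pi_{-i})=b_i(\pi_i^*,\pi_{-i})\quad(i\ge1).
\]

If $\pi$ differs from $\pi^*$ at most in the proposal of agent $i$, then the right side of \eqref{eq:Q2} is
\[
b_i(\pi^*)+\sum_{j\in N\setminus\{i\}}b_j(\pi)
=b_i(\pi^*)+V(\pi)-b_i(\pi)
=b_i(\pi^*)+V(\pi^*_{-i})
=V(\pi^*).
\]
So \eqref{eq:Q2} follows from Proposition~\ref{prop:value} and \eqref{eq:upper}. Efficiency follows too, since
\[
W\ge\sum_{j\in N}\E\,u_j(\tau)\ge\sum_{j\in N}b_j(\pi^*)=V(\pi^*)\ge W.
\]

Individual rationality holds because $b_i\ge0$. An agent gets his bonus in expectation by being truthful, and with certainty by asking for nothing and doing nothing. Finally, let $\theta_i$ be empty. Proposition~\ref{prop:value} for the project without $i$ gives $V(\pi^*_{-i})\ge W(\theta_{-i})=W=V(\pi^*)$. Therefore $\E\,u_i(\tau)=b_i(\pi^*)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agent}]
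A rejected agent gets only his bonus. If a truthful agent is accepted, then $\hat\xi_i=\xi_i$, so he pays no fine, and \eqref{eq:contract} leaves him with $\sum w(x)$. Each bet is chosen from the past and from what the others know at that time. Hence each term has conditional mean $\int w\,dp=0$, and by (A1) we may take the expectation term by term.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
Fix an optimal pure plan. Let $s^0$ be the strategy in which the principal accepts everyone, acts and instructs as the plan prescribes for the reported history, and sets all bets and fines to $0$. After a broken promise, she continues in some fixed way. By \eqref{eq:contract}, her payoff is the total valuation
\[
Z=v_0(\xi_0)+\sum_{i\ge1}v_i(\hat\xi_i).
\]
The number $L=\inf_d\E\,U(s^0,d)$ is finite. Otherwise the devil could mix strategies giving less than $-4^m$ with weights $2^{-m}$, $m\ge1$, contrary to (A1).

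By (A3), it is enough to answer each strategy $d$ of the devil with a strategy that earns at least $W$. Fix $d$, and consider the play of $s^0$ against it.

\smallskip
\emph{Case 1: a promise is broken with positive probability.} The fine is named after the devil's last move, so by raising it the principal earns as much as she likes.

\smallskip
\emph{Case 2: for some $k$, the $k$th report $x$ does not have its prescribed distribution $p_h$, conditionally on the preceding history $h$.} Here $h$ consists of the reported histories and the history of her own tree. Then there is a set $A$ of pairs $(h,x)$, with sections $A_h$, such that
\[
g=\E\big[\one_{A_h}(x)-p_h(A_h)\big]>0,
\]
where the bracket is $0$ if there is no $k$th report. Let the principal play $s^0$, except that at the $k$th report she makes the bet
\[
w=K\big(p_h(A_h)-\one_{A_h}\big).
\]
The devil sees no difference until he has made this report, so the bet earns her $Kg$ in expectation. However he reacts afterwards, he could have behaved in the same way against $s^0$, so we still have $\E Z\ge L$. She earns at least $L+Kg$, which exceeds $W$ for large $K$.

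\smallskip
\emph{Case 3: almost surely all promises are kept, and every report has its prescribed conditional distribution.} Then $(\xi_0,\hat\xi_1,\dots,\hat\xi_n)$ is a joint execution of the trees under the optimal plan, with the devil drawing the agents' chance events as nature would. So $s^0$ earns $\E Z=W$.
\end{proof}

\appendix
\bigskip
\begin{center}{\Large Appendix}\end{center}

\noindent Neither of the following sections is used in the proof of Theorem~\ref{thm:main}.

\section{Finite projects}\label{app:finite}

Suppose that there are finitely many time points, actions, outcomes and consequences, so that $|Z|\le M$ for some $M$. We show that Proposition~\ref{prop:value} then holds without assuming (A3). We use von Neumann's theorem \cite{vN}: every finite two-player zero-sum game has a value and optimal mixed strategies.

We may assume that $V(\pi^*)\le M$, since $W\le M$. For $K>0$, restrict the principal to the following finitely many strategies: $s^0$; $s^0$ with fine $K$; and, for each history $h$ before a report and each outcome $x$, $s^0$ with one of the two bets $\pm K(p_h(x)-\one_{\{x\}})$ at $h$. Only the meaning of the devil's messages matters, so the restricted game is finite. Its value is at most $V(\pi^*)$.

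Let $d_K$ be an optimal strategy of the devil in this game, and let $Q_K$ be the distribution of the play of $s^0$ against $d_K$. No listed strategy earns more than $M$ against $d_K$. By the calculations of Cases 1 and 2,
\[
Q_K(\text{a promise is broken})\le\frac{2M}{K},
\qquad
\big|Q_K(h,x)-Q_K(h)\,p_h(x)\big|\le\frac{2M}{K}.
\]
So every limit point of $Q_K$ as $K\to\infty$ satisfies the conditions of Case 3. Therefore $V(\pi^*)\ge\E_{Q_K}Z\to W$.

\section{Bets announced in advance}\label{app:early}

Suppose that the truthful contracts require each bet to be announced before the report. The principal can still secure the value of the game with simultaneous bets. She runs a maximin strategy of that game privately. Instead of each bet, she announces its conditional mean given the history of the simulated game.

This mean is again a bet. The devil of the simultaneous game could compute it himself, so he can imitate any reaction to it. Given the history, the privately drawn bet is independent of the report, so replacing it by its mean does not change the expected payment. Hence Proposition~\ref{prop:value} carries over to this timing. The rest of Section~\ref{sec:results} does not depend on the timing.

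\end{document}
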